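# Triangulated Laman Graphs, Free Local Weights, and the Speed of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a triangulated Laman graph with $n$ nodes, prescribing the limit of the products of local stochastic matrices leaves $n-3$ local weights free. We determine, in the worst case, how much speed these free weights can provide. For every such graph, every starting triangle and every positive limit distribution with smallest entry $1/N$, we give explicit positive weights and a random closed walk that reach relative root-mean-square error $\epsilon$ in $O(N\log^2 n\,\log(1/\epsilon))$ expected steps. This order is optimal in the worst case. For the ordinary average $N=n$, whereas equal weights can require order $n^3\log(1/\epsilon)$ steps under every schedule. For the ordinary average and $\epsilon=1/2$, the order $n\log^2 n$ is optimal on every triangulated polygon started at a central triangle.

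## 1 Introduction

A consensus algorithm built from stochastic matrices is judged by the limit it reaches and by the number of updates it needs. For gossip algorithms [2, 3], the usual way to secure the right limit is to take every matrix doubly stochastic. The limit then does not depend on the order of the updates, but information spreads by diffusion, which is slow on long and thin networks.

Belabbas and Chen [1] found another way to secure the limit. They attach a local stochastic matrix to each triangle of a triangulated Laman graph (TLG), and multiply these matrices along walks in which consecutive triangles share an edge. If the walk visits every triangle infinitely often, the product converges to a rank-one matrix $\mathbf 1w^\top$ that depends on the walk only through its first triangle. They also show that every positive probability vector $w$ can be obtained, and they note that there are $2(n-2)$ parameters for $n-1$ constraints.

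In this paper, we ask what the remaining $n-3$ parameters are good for. They leave the limit unchanged. Can they make the product converge fast?

Our main result, Theorem 3.1, says that they can on every TLG. For the ordinary average, an explicit choice of weights and a suitable random walk reach accuracy $\epsilon$ in $O(n\log^2 n\log(1/\epsilon))$ expected updates. A fixed periodic walk does the same when $\epsilon\le 1/n$. Each node stores one number, each update involves three nodes, and each triangle always uses the same convex weights. The speed relies on the walk we design. The limit does not, since every exhaustive walk from the same starting triangle yields the exact average.

The mechanism is that the weights encode masses which travel with the walk. The free parameters decide how much mass is carried through each edge. We send mass toward each branch of the graph in proportion to the total mass of that branch.

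Two lower bounds complete the picture. Theorem 3.4 shows that on every triangulated polygon started at a central triangle, order $n\log^2 n$ steps are needed to halve the error for the ordinary average, whatever the weights and the walk. Theorem 3.5 shows that, in the worst case, the dependence on the target and on $\epsilon$ is optimal too. It also shows that equal weights need order $n^3\log(1/\epsilon)$ steps on a strip of triangles.

The closest work is [1], whose convergence proof gives a contraction factor $1-\underline a^{\,n-2}$ per exhaustive walk, where $\underline a$ is the smallest nonzero weight. The sequels [4, 5, 6] mainly concern the existence and design of limits, and [7] is a recent account of general rate estimates. Cubic lower bounds for arbitrary schedules of one-dimensional diffusion appear in [8, 9], and the second part of Theorem 3.5 is of that type.

The faster averaging schemes known to us use other resources. The protocol of [10] uses additional memory and a linear number of synchronous rounds, hence quadratically many node updates. Path averaging [11] averages over long routes in grids and random geometric graphs. Push-sum [12] also moves masses, but stores them as a second variable. Finally, one can aggregate and broadcast along a spanning tree with $2(n-1)$ messages, but the answer then depends on respecting the order of the messages.

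Section 2 describes the weights in terms of masses. Section 3 states the main results, and Section 4 proves them. Section 5 lists some remaining questions.

**Notations and conventions.** Logarithms are natural. For a vector $x$ indexed by nodes, $x(v)$ is its entry at $v$, and $x(S)=\sum_{v\in S}x(v)$. Edges and triangles are regarded as sets of nodes. The *derived graph* $D_G$ has the triangles of $G$ as its nodes, two being adjacent if they share an edge. The length of a walk is its number of steps. An infinite walk is *exhaustive* if it visits every triangle infinitely often.

*Local weights* are positive numbers $a_{i,v}$, for $v\in\Delta_i$, that sum to one on each triangle $\Delta_i$. The matrix $A_i$ replaces each of the three entries of $x$ on $\Delta_i$ by $\sum_{v\in\Delta_i}a_{i,v}x(v)$, and leaves the others unchanged. For a walk $\gamma=\Delta_{i_0}\cdots\Delta_{i_t}$ in $D_G$, we put $P_\gamma=A_{i_t}\cdots A_{i_0}$.

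## 2 Rooted Triangulated Laman Graphs

A TLG is a chordal graph that is minimally rigid in the plane. We fix a TLG $G$ on $n$ nodes and a starting triangle $\Delta_0$, called the *root*. We use two results of [1].

* The graph $G$ can be built from $\Delta_0$ in $n-3$ steps, where step $i$ joins a new node $v_i$ to both ends of an existing edge $e_i$. Its triangles are $\Delta_0$ and the $\Delta_i=e_i\cup\{v_i\}$. Every graph built in this way is a TLG [1, Theorem 2.1 and Propositions 2.2, 2.3].
* For any local weights, there is a probability vector $\overline w$ such that the products along every infinite exhaustive walk from $\Delta_0$ converge to $\mathbf 1\overline w^\top$ [1, Theorem 3.1].

We also fix a positive probability vector $w$, the *target*, and call the local weights *admissible* if $\overline w=w$. Put
$$N:=1/\min w,\qquad \mu:=Nw,\qquad \mu_i:=\mu(v_i).$$
Every entry of $\mu$ is at least $1$, and the entries sum to $N\ge n$. We write $\langle x,y\rangle=\sum_v\mu(v)x(v)y(v)$, and $\|\cdot\|$ for the associated vector and operator norms.

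**The tree of triangles.** We call $e_i$ the *gate* of $\Delta_i$. The *owner* of an edge $e$ is the first triangle of the construction that contains it. The other triangles containing $e$ are those with gate $e$, and we call them the *pages* of $e$. The root owns its three edges. Every other $\Delta_i$ owns its two edges through $v_i$, which we denote by $e_i'$ and $e_i''$.

The *parent* $p(i)$ of $i$ is the owner of $e_i$. This makes the triangles into a tree rooted at $\Delta_0$. Two triangles that share an edge are either its owner and one of its pages, or two of its pages.

For $i\neq0$, let $V_i$ consist of the nodes $v_k$ with $k$ in the subtree of $i$, including $k=i$. Triangles in this subtree lie in $V_i\cup e_i$, and no other triangle meets $V_i$. Put
$$W_i:=\mu(V_i),\qquad n_i:=|V_i|.$$
Let $W(e)$ and $n(e)$ be the sums of these quantities over the pages of $e$. Then $W_i=\mu_i+W(e_i')+W(e_i'')$.

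**Masses.** The next definition displays the $n-3$ free parameters.

**Definition 2.1 (Mass assignment).** A *mass assignment* is a family of positive vectors $m_i\in\mathbb R^n$, one for each triangle, such that $m_0=\mu$ and, for $i\ne0$, the vector $m_i$ agrees with $m_{p(i)}$ off $e_i$ and has the same sum on $e_i$. It *induces* the local weights $a_{i,v}=m_i(v)/M_i$, where $M_i:=m_i(\Delta_i)$.

One choice is thus made for each $i\neq0$: how to divide the mass of $e_i$ between its two ends. The number $m_i(e)$ is the same for all triangles $\Delta_i$ containing $e$. We call it the *capacity* $c(e)$, and write $c_i:=c(e_i)$. For $i\ne0$ we have $m_i=\mu$ on $V_i$, and hence
$$M_i=c_i+\mu_i,\qquad c(e_i')+c(e_i'')=c_i+2\mu_i. \tag{1}$$
Every capacity is at least $1$, and the edges of the root have capacity at least $2$.

Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the inner product and norm weighted by $m_i$. For this inner product, $A_i$ is the orthogonal projection onto the vectors that are constant on $\Delta_i$. The following lemma is an instance of the quadratic comparison function of Touri and Nedić [13].

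**Lemma 2.1.** *Let $\Delta_i$ and $\Delta_j=e\cup\{u\}$ share the edge $e$, and let $x$ take the constant value $z$ on $e$. Then $m_j^\top A_jx=m_i^\top x$, and*
$$\|x\|_i^2-\|A_jx\|_j^2=\|x-A_jx\|_j^2=\frac{c(e)\,m_j(u)}{M_j}\,\big(x(u)-z\big)^2. \tag{2}$$

*Proof.* The vectors $m_i$ and $m_j$ agree off $e$ and have the same sum on $e$. Therefore
$$\langle x,y\rangle_i=\langle x,y\rangle_j\quad\text{whenever $x$ and $y$ are constant on $e$.} \tag{3}$$
Apply (3) with $y=\mathbf 1$ and with $y=x$, and use that $A_j$ is an orthogonal projection fixing $\mathbf 1$. The last expression in (2) is the weighted sum of squared deviations of two values with masses $c(e)$ and $m_j(u)$. ∎

We call (2) the *loss* of the step from $\Delta_i$ to $\Delta_j$. Along a walk, the state is always constant on the current triangle, so the lemma applies to every step. In particular,
$$\mu^\top P_\gamma=\mu^\top\quad\text{for every closed walk $\gamma$ from $\Delta_0$.} \tag{4}$$

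**Proposition 2.2.** *Local weights are admissible if and only if they are induced by a mass assignment.*

*Proof.* For induced weights, apply (4) at the successive returns to $\Delta_0$ of an exhaustive walk. In the limit, $\mu^\top\mathbf 1\overline w^\top=\mu^\top$, so $\overline w=w$.

Conversely, let local weights be given, and write $a_i(e)=\sum_{v\in e}a_{i,v}$. Put $M_0=1$ and $M_i=M_{p(i)}\,a_{p(i)}(e_i)/a_i(e_i)$. Define $\mu'$ by $\mu'(v)=a_{0,v}$ on $\Delta_0$ and $\mu'(v_i)=M_ia_{i,v_i}$. The numbers $M_ia_{i,v}$, for $v\in e_i$, determine a mass assignment with $\mu'$ in place of $\mu$, and it induces the given weights. By the first part, $\overline w$ is proportional to $\mu'$. If the weights are admissible, rescaling gives $\mu'=\mu$. ∎

We will also need the fact that a subtree of small mass has little effect on the value at its gate.

**Lemma 2.3.** *Suppose $W_j\le c_j/2$. Consider a portion of a walk that enters $\Delta_j$ through $e_j$, stays in the subtree of $j$, and ends at $\Delta_j$. Let $J$ be the resulting change of the value on $e_j$, and let $D$ be the total loss, including that of the entering step. Then*
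$$J^2\le \frac{2W_j}{c_j^2}\,D.$$

*Proof.* Merge the two ends of $e_j$ into one point $*$. Let $\nu$ give mass $c_j$ to $*$ and mass $\mu(v)$ to each $v\in V_j$. The portion maps the values $\xi$ on $\{*\}\cup V_j$ to $S\xi$, where $S$ is stochastic. By Lemma 2.1, $\nu^\top S=\nu^\top$. Hence
$$D=\sum_u\nu(u)\Big[\sum_vS_{uv}\xi(v)^2-(S\xi)(u)^2\Big],$$
and every bracket is nonnegative.

Subtracting a constant, we may assume $\xi(*)=0$. Let $s$ be the bracket for $u=*$, so that $s\le D/c_j$. Since $c_jS_{*v}\le\mu(v)$, the number $\pi:=\sum_{v\in V_j}S_{*v}$ is at most $W_j/c_j\le 1/2$. By Cauchy–Schwarz,
$$J^2\le\pi\sum_{v}S_{*v}\xi(v)^2=\pi(s+J^2).$$
Thus $J^2\le2\pi s\le 2W_jD/c_j^2$. ∎

## 3 Main Results

We measure the speed of a set of weights under the best schedule for it.

**Definition 3.1 (Averaging time).** For admissible weights $a$, let $T(a,\epsilon)$ be the infimum of the expected length of a random closed walk $\gamma$ from $\Delta_0$, over all laws of $\gamma$ such that
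$$\mathbb E\,\|P_\gamma x-\mathbf 1w^\top x\|^2\le\epsilon^2\,\|x-\mathbf 1w^\top x\|^2\quad\text{for all }x\in\mathbb R^n.$$

Deterministic closed walks are a special case, so the lower bounds below apply to them.

### 3.1 Proportional weights

**Definition 3.2 (Proportional weights).** For $i\neq0$, put
$$\theta_i':=\frac{W(e_i')+\mu_i/2}{W_i},\qquad\theta_i'':=\frac{W(e_i'')+\mu_i/2}{W_i}=1-\theta_i'.$$
In $m_i$, give mass $\theta_i'c_i$ to the end of $e_i$ that lies on $e_i'$, and mass $\theta_i''c_i$ to the other end. The induced weights $a^*$ are the *proportional weights*.

These weights are positive and admissible. They can be computed by one pass up the tree and one pass down. Throughout, we put $L:=1+2\log n$.

**Theorem 3.1.** *For every TLG on $n$ nodes, every starting triangle, every positive target with $\min w=1/N$, and every $0<\epsilon\le1/2$,*
$$T(a^*,\epsilon)\le 324\,NL^2\log(1/\epsilon).$$

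The random walk is constructed in Section 4.1. At high accuracy, randomness is not needed.

**Corollary 3.2.** *In the setting of Theorem 3.1, there is a closed walk $\gamma$ from $\Delta_0$, of length at most $2000\,NL^2\log n$, such that $\|P_\gamma-\mathbf 1w^\top\|\le1/n$. For every $\epsilon\le1/n$, repeating $\gamma$ gives error at most $\epsilon$ in operator norm within $4000\,NL^2\log(1/\epsilon)$ steps.*

The communication network itself need not contain any triangle.

**Corollary 3.3.** *Every connected graph $H$ on $n\ge3$ nodes admits a TLG on the same nodes, each of whose triangles induces a connected subgraph of $H$. The bounds above are therefore achieved on $H$ with at most four messages per update.*

*Proof.* Take a spanning tree of $H$ and an edge $\{r,s\}$ of that tree. Put $q(r)=s$ and $q(s)=r$. For any other node $v$, let $q(v)$ be its tree neighbor in the direction of $\{r,s\}$. Add these nodes in order of distance from $\{r,s\}$, joining $v$ to the ends of the edge $\{q(v),q(q(v))\}$. This builds a TLG. In an update, the node $q(v)$ collects two values and sends back the result. ∎

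### 3.2 Lower bounds

A *triangulated polygon* is a TLG in which each edge lies in at most two triangles. Its derived graph is a tree. Let $d$ be the largest depth of a triangle $i\neq0$ with $n_i>n/2$, and let $d=0$ if there is none. We call the root *central* if $d=0$. A centroid of the derived graph is always a central root.

**Theorem 3.4.** *Let $G$ be a triangulated polygon, let $w=\mathbf 1/n$, and suppose $n\ge5d+10$. Then all admissible weights satisfy*
$$T(a,1/2)\ge\frac{n}{1440}\,\log^2\frac{n}{5d+10}.$$

For the ordinary average, the best value of $T(a,1/2)$ from a central root is therefore $\Theta(n\log^2n)$ on every triangulated polygon, whether it is a strip, a fan or a balanced tree of triangles. The same holds from every root if the derived graph of the polygon has diameter at most $n^{1-\delta}$, for a fixed $\delta>0$.

The *strip* has $n$ consecutive integers as its nodes and the triples of consecutive nodes as its triangles.

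**Theorem 3.5.** *There are absolute constants $\kappa>0$ and $n_*$ such that the following hold on the strip, for all odd $n\ge n_*$ and all $0<\epsilon\le1/4$.*

1. *Let the root be the middle triangle. For every real $N\ge n$, there is a target with $\min w=1/N$ for which all admissible weights satisfy*
$$T(a,\epsilon)\ge\kappa\,N\log^2n\,\log(1/\epsilon).$$
2. *If all local weights equal $1/3$, so that the target is $\mathbf 1/n$, then for every root*
$$T(a,\epsilon)\ge\kappa\,n^3\log(1/\epsilon).$$

**Example 3.1.** Take the strip on $\{1,\dots,n\}$, with $w=\mathbf 1/n$ and root $\{1,2,3\}$. In every other triangle, give mass $\eta$ to the leftmost node. Walk to the far end and back.

As $\eta\to0$, the outward trip accumulates the mean over $\{2,\dots,n\}$ and the return trip copies it. The product tends to $\Pi_{[1,3]}\Pi_{[2,n]}\Pi_{[1,3]}$, where $\Pi_I$ averages over $I$. On vectors of mean zero, this matrix has norm $(n-3)/(3(n-1))<1/3$. Hence $T(a,\epsilon)=O(n\log(1/\epsilon))$ for sufficiently small $\eta>0$. So the dependence on the root in Theorem 3.4 cannot be removed.

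## 4 Proof of Main Results

Sections 4.1–4.3 use the proportional weights. There we may assume $n\ge4$, since $A_0=\mathbf 1w^\top$ when $n=3$.

### 4.1 Construction of the walk

Put $\lambda:=N/n^2$. For each triangle $i\ne0$ and each edge $e$, define
$$y_i:=\frac{W_i}{c_i},\qquad X_i:=2y_i+\lambda n_i,\qquad R_i:=\max(1,X_i),$$
$$y(e):=\frac{W(e)}{c(e)},\qquad X(e):=2y(e)+\lambda n(e),\qquad R(e):=\max(1,X(e)).$$
The ratio $y_i$ is the number of trips needed to carry the mass of $V_i$ through its gate. Note that $X(e)$ is the sum of $X_j$ over the pages of $e$.

Let $e$ be $e_i'$ or $e_i''$, and let $\theta$ be the corresponding fraction in Definition 3.2. Then $W(e)\le\theta W_i$ and $c(e)=\theta c_i+\mu_i$, so
$$y(e)\le y_i\Big(1-\frac{\mu_i}{c(e)}\Big).$$
Hence $y$, $X$ and $R$ do not increase as one passes from a non-root triangle to an edge it owns, or from an edge to one of its pages. Moreover, for each child $j$ of $i\ne0$,
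$$1-\frac{y_j}{y_i}\ \ge\ \frac{\mu_i}{c_j}\ \ge\ \max\Big(\frac{\mu_i}{M_i},\frac1{c_j}\Big). \tag{5}$$

Call a page $j$ *light* if $X_j\le1$, and *heavy* otherwise. A light page has $R_j=1$ and $W_j\le c_j/2$. At each edge, list the light pages in order of increasing $W_j$, followed by the heavy pages. We define two procedures, in which all random choices are independent.

**Visit($i$).** Step to $\Delta_i$. With probability $R(e_i')/R_i$, call Open($e_i'$). Then, with probability $R(e_i'')/R_i$, call Open($e_i''$).

**Open($e$).** For each light page $j$ of $e$ in turn, call Visit($j$) with probability $1/R(e)$. Then select at most one heavy page, page $j$ being selected with probability $R_j/R(e)$, and call Visit($j$). Finally, if some page was visited, step back to the owner of $e$.

The selection probabilities sum to at most one, because $R_j=X_j$ for heavy pages. A call of Visit($i$) ends at $\Delta_i$, so all steps are between adjacent triangles.

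A *round* starts at $\Delta_0$, selects at most one of its three edges, edge $e$ being selected with probability $R(e)/(2N)$, and opens it. This is possible because the root edges have capacity at least $2$, so that
$$\sum_{e\subset\Delta_0}R(e)\le\sum_{e\subset\Delta_0}\big(1+W(e)+\lambda n(e)\big)\le3+(N-3)+\lambda n\le2N.$$
A round is a closed walk, possibly of length zero. It makes each call at most once, and
$$\mathbb P(\text{Visit}(i)\text{ is called})=\frac{R_i}{2N}. \tag{6}$$

Both logarithms in Theorem 3.1 come from the following estimate. If $N\ge t_1\ge\dots\ge t_r>0$, then
$$\sum_{s<r}\min\Big(1,\frac{t_s}{\lambda}\Big)\Big(1-\frac{t_{s+1}}{t_s}\Big)\le\int_0^N\min\Big(\frac1t,\frac1\lambda\Big)\,dt=L. \tag{7}$$
The *chain* of a triangle $k\neq0$ is the sequence $i_1,\dots,i_r=k$ with $p(i_1)=0$ and $p(i_{s+1})=i_s$. We apply (7) along chains, with $t_s=y_{i_s}$ or $t_s=W_{i_s}$.

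**Proposition 4.1.** *The expected length of a round is at most $4L$.*

*Proof.* Charge each step back to an owner to the last page visited at that edge. Each visited triangle is then charged at most two steps, including its entering step. By (6), the expected length is at most $\sum_iR_i/N$. Also,
$$\sum_iR_i\le\sum_i(1+\lambda n_i)+2\sum_iy_i\le2N+2\sum_iy_i.$$

The children of the root contribute at most $N/2$ to $\sum_iy_i$. The triangles with $y_i\le\lambda$ contribute at most $n\lambda\le N/2$. For the others, expand $W_i$ as a sum of masses $\mu_k$. By (5) and (7), their contribution is
$$\sum_{k\ne0}\mu_k\sum_{s<r:\ y_{i_{s+1}}>\lambda}\frac1{c_{i_{s+1}}}\le NL,$$
where the inner sum runs along the chain of $k$. Thus $\sum_iR_i\le(4+2L)N\le4LN$. ∎

### 4.2 Contraction property

The next proposition is the main step. Its proof is a weighted path argument in the manner of Diaconis and Stroock [14]. The additional difficulty is that the state changes during a round, because the walk makes detours on its way to a given triangle.

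**Proposition 4.2.** *Let $x$ take the constant value $z_0$ on $\Delta_0$, and let $\mathcal D$ be the total loss of a round started from the state $x$. Then*
$$\|x-z_0\mathbf 1\|^2\le40\,NL\;\mathbb E\mathcal D.$$

*Proof.* **Step 1: increments.** We define three kinds of random increments $J_\alpha$, each with an associated loss $D_\alpha$. Both are zero if the steps in question do not take place.

* (a) For $i\ne0$: the change of the value on $e_i$ in the first step of Visit($i$). The associated loss is that of this step.
* (b) For $i\ne0$: the change of the value on $\Delta_i$ between the beginning and the end of Open($e_i'$). The associated loss is that of the final step back to $\Delta_i$.
* (c) For a light page $j$ that is not last in its list: the change of the value on $e_j$ during Visit($j$). The associated loss is that of the whole call.

Put $d_\alpha:=\mathbb ED_\alpha$. Let $E_\alpha$ be the event that Visit($i$) is called in cases (a) and (b), and the event that Open($e_j$) is called in case (c). Put $\bar J_\alpha:=\mathbb E[J_\alpha\mid E_\alpha]$.

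Let $k\neq 0$ have chain $i_1,\dots,i_r$. The *route* of $k$ is the set $\Gamma_k$ consisting of:

* the increment (a) of $i_s$, for each $s<r$;
* the increment (b) of $i_s$, for each $s<r$ such that $i_{s+1}$ is a page of $e''_{i_s}$;
* the increments (c) of the light pages listed before $i_s$ at its gate, for each $s\le r$.

Let $F_k$ be the event that Visit($k$) is called. On this event, let $z_k$ be the value on $e_k$ just before the call. Following the walk from the root gives
$$z_k-z_0=\sum_{\alpha\in\Gamma_k}J_\alpha .$$
At that moment, $v_k$ still holds its initial value $x(v_k)$.

Fix $\alpha\in\Gamma_k$. Then $F_k\subset E_\alpha$. Condition on $E_\alpha$ and on all choices made until $J_\alpha$ is determined. The probability of $F_k$ is then the product of the prescribed probabilities of the remaining calls along the chain, and it does not depend on those earlier choices. So $J_\alpha$ and $F_k$ are independent given $E_\alpha$. Taking expectations given $F_k$, we obtain
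$$x(v_k)-z_0=b_k+\sum_{\alpha\in\Gamma_k}\bar J_\alpha,\qquad b_k:=\mathbb E[x(v_k)-z_k\mid F_k]. \tag{8}$$

Let $d_k$ be the expected loss associated with the increment (a) of $k$. We have $M_k/c_k\le1+y_k\le\frac32R_k$. By (2), (6) and Jensen's inequality,
$$\sum_k\mu_kb_k^2\le\sum_k\frac{M_k}{c_k}\cdot\frac{2Nd_k}{R_k}\le3N\,\mathbb E\mathcal D. \tag{9}$$

**Step 2: a bound for each increment.** Let $S_\alpha$ be the sum of $\mu_k$ over all $k$ with $\alpha\in\Gamma_k$. Put $\sigma_i:=y_i/R_i$. Since $R_i\ge\max(y_i,\lambda)$ and $c_i\ge1$,
$$\sigma_i\le\min(1,y_i/\lambda)\le\min(1,W_i/\lambda). \tag{10}$$
We now define positive numbers $\omega_\alpha$ and $\beta_\alpha$ such that
$$S_\alpha\bar J_\alpha^2\le2N\,\omega_\alpha\beta_\alpha d_\alpha. \tag{11}$$
In each case we use (6) and Jensen's inequality.

*Case (a).* By (2), $J_\alpha^2=\mu_iD_\alpha/(c_iM_i)$. Also $S_\alpha\le W_i$. Hence (11) holds with
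$$\omega_\alpha:=\sigma_i\frac{\mu_i}{M_i},\qquad\beta_\alpha:=1.$$

*Case (b).* The node of $\Delta_i$ outside $e_i'$ has mass $\theta_i''c_i$, and it keeps its value until the step back. If the value on $e_i'$ has changed by $h$ just before that step, then
$$J_\alpha=\frac{c(e_i')}{M_i}\,h,\qquad D_\alpha=\frac{c(e_i')\,\theta_i''c_i}{M_i}\,h^2.$$
Thus $J_\alpha^2=c(e_i')D_\alpha/(\theta_i''c_iM_i)$. Also $S_\alpha=W(e_i'')\le\theta_i''W_i$, and $c(e_i')/M_i\le\theta_i'+\mu_i/M_i$. Hence (11) holds with
$$\omega_\alpha:=\sigma_i\Big(\theta_i'+\frac{\mu_i}{M_i}\Big),\qquad\beta_\alpha:=1.$$

*Case (c).* Write $e=e_j$, and let $U_j$ be the sum of $W_l$ over $l=j$ and the pages listed after $j$. Then $S_\alpha\le U_j\le W(e)$. Given $E_\alpha$, the page $j$ is visited with probability $1/R(e)$. Unconditionally, it is visited with probability $1/(2N)$. Lemma 2.3 gives
$$\bar J_\alpha^2\le\frac1{R(e)^2}\cdot\frac{2W_j}{c(e)^2}\cdot2Nd_\alpha.$$
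Hence (11) holds with
$$\omega_\alpha:=\frac{W_j}{U_j},\qquad\beta_\alpha:=2\Big(\frac{y(e)}{R(e)}\Big)^2.$$

**Step 3: routes are short.** We claim that, for every $k$,
$$\sum_{\alpha\in\Gamma_k}\omega_\alpha\le4L. \tag{12}$$
By (5), (10) and (7) with $t_s=y_{i_s}$, we have $\sum_{s<r}\sigma_{i_s}\mu_{i_s}/M_{i_s}\le L$. If the increment (b) of $i_s$ belongs to $\Gamma_k$, then $\theta'_{i_s}\le1-W_{i_{s+1}}/W_{i_s}$. By (10) and (7) with $t_s=W_{i_s}$, the corresponding terms $\sigma_{i_s}\theta'_{i_s}$ sum to at most $L$. So the increments (a) and (b) together contribute at most $3L$.

For the increments (c), use $W_j/U_j\le\log\big(U_j/(U_j-W_j)\big)$. At the gate of $i_s$, these terms telescope to at most $\log\big(W(e_{i_s})/W_{i_s}\big)$. Since $W(e_{i_{s+1}})\le W_{i_s}$ and $W_k\ge1$, their total is at most $\log N$. If any light page exists, then $\lambda\le1$, so $\log N\le2\log n\le L$. This proves (12).

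**Step 4: no step is used too often.** We claim that
$$\sum_\alpha\beta_\alpha d_\alpha\le\tfrac{13}{6}\,\mathbb E\mathcal D. \tag{13}$$
The increments (a) and (b) use distinct steps, so they contribute at most $\mathbb E\mathcal D$.

Now fix a step of the round. The increments (c) whose losses include this step belong to nested light pages $j_1,j_2,\dots$, listed from the root downward. The coefficient $\beta$ of $j_1$ is at most $1/2$, because $R(e)\ge2y(e)$ for every edge.

Since $j_1$ is light, all its descendants are light, and $y(e_{j_2})\le y_{j_1}\le1/2$. For $s\ge2$, the page $j_s$ is followed in its list by a light page of at least the same mass. Therefore
$$y(e_{j_{s+1}})\le y_{j_s}\le \tfrac12\,y(e_{j_s}).$$
So for $s\ge2$ the coefficient of $j_s$ is at most $2\cdot4^{-(s-1)}$. The coefficients sum to at most $\frac12+\frac23=\frac76$, which proves (13).

**Step 5: conclusion.** By Cauchy–Schwarz and (11)–(13),
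$$\sum_k\mu_k\Big(\sum_{\alpha\in\Gamma_k}\bar J_\alpha\Big)^2\le4L\sum_\alpha\frac{S_\alpha\bar J_\alpha^2}{\omega_\alpha}\le\frac{52}{3}\,NL\;\mathbb E\mathcal D.$$
Together with (8) and (9), and since $L\ge3$, this gives
$$\|x-z_0\mathbf 1\|^2\le\Big(6+\frac{104}{3}L\Big)N\,\mathbb E\mathcal D\le40\,NL\;\mathbb E\mathcal D.\qquad∎$$

### 4.3 Proofs of the upper bounds

*Proof of Theorem 3.1.* We may assume $w^\top x=0$. Applying $A_0$ preserves this condition and does not increase the norm. By (4), every round preserves it too. For such a state, $\|x\|\le\|x-z_0\mathbf 1\|$.

A round decreases $\|x\|^2$ by exactly $\mathcal D$. By Proposition 4.2, it therefore multiplies the expected squared norm by at most $1-1/(40NL)$. Concatenate
$$\lceil80NL\log(1/\epsilon)\rceil\le81NL\log(1/\epsilon)$$
independent rounds. The resulting factor is at most $\epsilon^2$, and Proposition 4.1 bounds the expected length. ∎

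*Proof of Corollary 3.2.* Take the random walk above with $\epsilon=n^{-2}$. Its expected length is at most $648NL^2\log n$. Summing over an orthonormal basis for $\langle\cdot,\cdot\rangle$, the expected squared Hilbert–Schmidt norm of $P_\gamma-\mathbf 1w^\top$ is at most $n^{-3}$.

By Markov's inequality, some realization exceeds neither bound by more than a factor of three. For this realization, $\|P_\gamma-\mathbf 1w^\top\|^2\le3n^{-3}\le n^{-2}$.

Since $A_0^2=A_0$, repeating $\gamma$ a total of $q$ times gives the product $P_\gamma^q$. By (4), $P_\gamma^q-\mathbf 1w^\top=(P_\gamma-\mathbf 1w^\top)^q$. For $\epsilon\le1/n$, take $q=\lceil\log(1/\epsilon)/\log n\rceil\le2\log(1/\epsilon)/\log n$. ∎

### 4.4 Triangulated polygons

From now on the weights are arbitrary admissible weights, described by masses as in Proposition 2.2. We begin with an estimate that holds on every TLG.

**Proposition 4.3.** *Let $g$ be constant on $\Delta_0$. Put $f_0:=g$ and $f_i:=A_if_{p(i)}$, and suppose that $\|f_i-f_{p(i)}\|_i\le1$ for all $i\ne0$. Then every closed walk $\gamma$ of length $\ell$ from $\Delta_0$ satisfies*
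$$\|P_\gamma g\|\ge\|g\|-\sqrt\ell.$$

*Proof.* Start from the state $g$, and follow the quantity $\langle x,f_i\rangle_i$, where $x$ is the current state and $\Delta_i$ the current triangle. Consider a step from $\Delta_i$ to $\Delta_j$ across an edge $e$ with owner $\Delta_p$. The vectors $x$ and $f_p$ are constant on $e$. Also $f_i=A_if_p$ and $f_j=A_jf_p$, even when $i$ or $j$ equals $p$.

Since $A_ix=x$, equation (3) gives $\langle x,f_i\rangle_i=\langle x,f_p\rangle_i=\langle x,f_p\rangle_j$. The quantity therefore changes by
$$\langle A_jx,A_jf_p\rangle_j-\langle x,f_p\rangle_j=-\langle x-A_jx,\ f_p-f_j\rangle_j.$$
This is zero if $j=p$. Otherwise $p=p(j)$, and its absolute value is at most the square root of the loss of the step.

The losses sum to at most $\|g\|^2$. By Cauchy–Schwarz, $\langle P_\gamma g,g\rangle\ge\|g\|^2-\sqrt\ell\,\|g\|$, and the claim follows. ∎

In a polygon, the two branches below a triangle must share its capacity. The next lemma quantifies the consequence.

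**Lemma 4.4.** *Let $G$ be a triangulated polygon and let $\mu=\mathbf 1$. For $j\ne0$, let $Z_j$ be the sum of $n_i/M_i$ over the subtree of $j$. Then*
$$6Z_j\ge n_j\log(n_j/c_j).$$

*Proof.* We use induction on $n_j$. Write $q=n_j$ and $c=c_j$. Each of $e_j'$ and $e_j''$ has at most one page. We have $n(e_j')+n(e_j'')=q-1$, and $c(e_j')+c(e_j'')=c+2$ by (1). The induction hypothesis and the log-sum inequality give
$$6Z_j\ge\frac{6q}{c+1}+(q-1)\log\frac{q-1}{c+2}.$$
Terms with a zero factor in front of a logarithm are read as zero, so this also covers the base case $q=1$. On the other hand,
$$\begin{aligned}
q\log\frac qc-(q-1)\log\frac{q-1}{c+2}
&=\log\frac qc+(q-1)\log\frac q{q-1}+(q-1)\log\Big(1+\frac2c\Big)\\
&\le\Big(\frac qc-1\Big)+1+\frac{2q}c=\frac{3q}{c}.
\end{aligned}$$
Since $c\ge1$, this is at most $6q/(c+1)$. ∎

*Proof of Theorem 3.4.* Let $o$ be the triangle at depth $d$ with $n_o>n/2$, or the root if $d=0$. Let $j$ be a child of $o$ with the largest $n_j$. Then $n_j\le n/2$. Also $n_j\ge(n-3)/3$ if $o$ is the root, and $n_j\ge(n-2)/4$ otherwise. Since $n\ge10$, we get $n_j\ge n/5$. The root edges have capacity $2$, and capacities grow by at most $1$ per generation, so $c_j\le d+2$.

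Put $\varphi_o=0$, and put $\varphi_i=\varphi_{p(i)}+1/M_i$ for $i$ in the subtree of $j$. Define $h$ by $h(v_i)=\varphi_{p(i)}+1$ on $V_j$, and $h=0$ elsewhere. Form the vectors $f_i$ of Proposition 4.3 from $h$.

Outside the subtree of $j$, we have $f_i=h$. Inside it, induction shows that $f_i$ equals $\varphi_i$ on $\Delta_i$, and (2) gives $\|f_i-f_{p(i)}\|_i^2=c_i/M_i\le1$. So the proposition applies to $h$, and hence to $g:=h-\mathbf 1w^\top h$.

Since $h$ is supported on at most half of the nodes, $\|g\|^2\ge\|h\|^2/2$. Moreover, $h(v_i)\ge\varphi_i$, and the $\varphi_i$ sum to $Z_j$ over the subtree. By Cauchy–Schwarz and Lemma 4.4,
$$\|g\|^2\ge\frac{Z_j^2}{2n_j}\ge\frac{n_j}{72}\log^2\frac{n_j}{c_j}\ge\frac n{360}\log^2\frac n{5d+10}.$$

If a random closed walk of length $\ell$ has accuracy $1/2$, then $\mathbb E\|P_\gamma g\|\le\|g\|/2$. Proposition 4.3 gives $\mathbb E\sqrt\ell\ge\|g\|/2$, and so $\mathbb E\ell\ge\|g\|^2/4$. ∎

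### 4.5 The strip

To obtain the factor $\log(1/\epsilon)$, we use the fact that local stochastic matrices on the strip map nondecreasing vectors to nondecreasing vectors. Let $K$ be the cone of nondecreasing vectors $x$ with $\mu^\top x=0$. For an interval $I$ of nodes, let $\Pi_I$ replace the entries on $I$ by their $\mu$-weighted mean. This is an orthogonal projection, and it preserves $K$.

**Lemma 4.5.** *Let $g\in K$ be nonzero, with $N\max_v g(v)^2\le8\|g\|^2$. Let $Q_1,\dots,Q_r$ be matrices that preserve $K$, where $Q_s$ changes only the entries in an interval $I_s$. Suppose that*
$$\delta_s:=\frac{\|g-\Pi_{I_s}g\|^2}{\|g\|^2}\le\frac18\quad\text{for all }s.$$
*Then*
$$\|Q_r\cdots Q_1g\|\ge\tfrac12\cdot64^{-8\sum_s\delta_s}\,\|g\|.$$

*Proof.* Write $\Pi_s=\Pi_{I_s}$, and let $x,y\in K$. The vectors $Q_sx$ and $x$ agree off $I_s$ and both have mean zero, so $\Pi_sQ_sx=\Pi_sx$. Chebyshev's sum inequality on $I_s$ gives
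$$\langle Q_sx,y\rangle\ge\langle\Pi_sQ_sx,y\rangle=\langle x,\Pi_sy\rangle.$$
Applying this for $s=r,\dots,1$, we obtain
$$\langle Q_r\cdots Q_1g,g\rangle\ge\langle\Pi_r\cdots\Pi_1g,g\rangle. \tag{14}$$
For a product $B$ of the projections, put $\psi(B):=\langle Bg,g\rangle/\|g\|^2$. We need two properties of $\psi$.

First, $\psi(B)\ge1/2$ if the $\delta_s$ of the factors of $B$ sum to at most $1/4$. Indeed, for any orthogonal projection $\Pi$ and any $y$,
$$\|g-\Pi y\|^2=\|g-\Pi g\|^2+\|\Pi(g-y)\|^2.$$
By induction, $\|g-Bg\|^2\le\|g\|^2/4$. This argument is familiar from quantum union bounds [15].

Second, $\psi(B'B)\ge\psi(B')\psi(B)/32$. To see this, put $|x|_1:=\sum_v\mu(v)|x(v)|$. The cone $K$ is generated by the centered unit step functions. If the step of $h$ has a fraction $t$ of the mass to its left, then $|h|_1=2Nt(1-t)$. For two step functions with fractions $t\le t'$,
$$\langle h,h'\rangle=Nt(1-t')\ge\frac{|h|_1|h'|_1}{4N}.$$
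By bilinearity and the triangle inequality, all $x,y\in K$ satisfy
$$\langle x,y\rangle\ge\frac{|x|_1|y|_1}{4N}\ge\frac{\langle x,g\rangle\langle y,g\rangle}{4N\max_v g(v)^2}\ge\frac{\langle x,g\rangle\langle y,g\rangle}{32\|g\|^2}.$$
Now take $x=Bg$, and let $y$ be the image of $g$ under the adjoint of $B'$, which is again a product of the projections.

Finally, cut $\Pi_r\cdots\Pi_1$ into consecutive blocks whose $\delta_s$ sum to a number in $[1/8,1/4]$, followed by a possibly empty block with sum less than $1/8$. There are at most $8\sum_s\delta_s$ blocks of the first kind. The two properties and (14) give the result. ∎

*Proof of Theorem 3.5.* Write $n=2k+1$, and label the nodes $-k,\dots,k$.

*Part 1.* Put $\mu(\pm k)=1+(N-n)/2$, and $\mu(u)=1$ for all other nodes. Let $g(0)=0$ and $g(\pm u)=\pm\log u$ for $u\ge1$. Then $g\in K$ and $A_0g=g$. For large $n$, the nodes with $|u|\ge\sqrt k$ carry at least half of the mass, so
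$$\|g\|^2\ge\tfrac18N\log^2k=\tfrac18N\max_ug(u)^2.$$

Split a closed walk of length $\ell$ into its excursions from the root $\{-1,0,1\}$, and let $Q_s$ be the product along the $s$th excursion. By (4), $Q_s$ preserves $K$. Suppose that the excursion goes to the right, and let $q\ge2$ be the largest node it reaches. Its length is at least $2(q-1)\ge q$, and it changes only the entries in $I_s=[-1,q]$. Comparing $g$ with the constant $\log q$ on this interval gives
$$\|g-\Pi_{I_s}g\|^2\le2\log^2q+\sum_{u=1}^q\log^2\frac qu\le4q.$$
The node $k$ contributes nothing here, since it belongs to $I_s$ only when $q=k$. Excursions to the left satisfy the same estimate.

Thus $\delta_s\le4k/\|g\|^2\le1/8$ for large $n$, and $\sum_s\delta_s\le4\ell/\|g\|^2$. For a random closed walk of accuracy $\epsilon$, Lemma 4.5 and Jensen's inequality give
$$\epsilon\ge\frac{\mathbb E\|P_\gamma g\|}{\|g\|}\ge\tfrac12\cdot64^{-32\,\mathbb E\ell/\|g\|^2}.$$
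Since $\log(1/(2\epsilon))\ge\frac12\log(1/\epsilon)$ for $\epsilon\le1/4$, Part 1 follows.

*Part 2.* Now $\mu=\mathbf 1$, and each $A_i$ equals $\Pi_{\Delta_i}$. Take $g(u)=u$, so that $\|g\|^2=nk(k+1)/3$. Apply Lemma 4.5 to the $\ell+1$ individual factors of $P_\gamma$, each of which has $\delta_s=2/\|g\|^2$. The same argument shows that $\mathbb E\ell+1$ is at least an absolute constant times $n^3\log(1/\epsilon)$. For large $n$, this proves Part 2. ∎

## 5 Summary and outlook

The $n-3$ local weights left free by the limit determine how much mass the walk carries through each edge. Dividing this mass proportionally gives averaging time $O(N\log^2n\log(1/\epsilon))$ on every TLG, from every root and for every positive target. No choice of positive weights and closed walk improves this order in the worst case. For the ordinary average on the strip, the gain over equal weights is at least of order $n^2/\log^2n$.

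Three questions remain. First, we have not determined the optimal order for each individual graph, root and target, and Example 3.1 shows that it can be smaller than the worst case. Second, at constant accuracy the bound of Corollary 3.2 for deterministic walks exceeds the bound for random walks by a factor $\log n$, and we do not know whether this loss is necessary. Third, our walk is designed together with the weights. It would be interesting to find the best weights for the simple random walk on the derived graph considered in [1].
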